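# Lockdown with hospital congestion in the SIR model: Does the optimal policy have a closed form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cianfanelli, Parise, Acemoglu, Como and Ozdaglar study an undiscounted SIR lockdown problem in which hospital congestion makes mortality quadratic in the fraction of infected. They bracket the optimal cost between explicit policies and an explicit lower bound, and leave an analytic solution open. We prove that no such solution exists within a wide class of closed forms. The class allows elementary functions, integrals, implicit equations, linear differential systems and arbitrary scalar first-order differential equations, nested to any finite depth. For every positive congestion coefficient and every finite or infinite horizon, a nonzero optimal policy has a phase of partial lockdown. On no part of this phase is the policy a closed-form function of time or of the state, and the value function has no closed form there either. Thus, whenever some lockdown is optimal, the bracket cannot be closed from either side by such formulas.

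## I. INTRODUCTION

Several epidemic control problems can be solved exactly. Examples include the cheapest intervention under a hospital capacity constraint [3], the minimization of the peak [4], and the minimization of total incidence under a budget [5]. The planning problem of Alvarez, Argente and Lippi [2], where lethality grows with the number of infected, has mostly been treated numerically. Qualitative results are known for costs linear in the infected [6], and a dynamic programming analysis of the congested problem is given in [7].

Cianfanelli et al. [1] consider its undiscounted version. For an infinite horizon, they compute the cost of stabilizing either the reproduction number or the fraction of infected. They also derive an explicit lower bound for policies that stop at herd immunity. Their second policy is close to optimal in simulations, and they state that an analytic solution remains open. We ask whether a better explicit policy, or a better explicit bound, could be exact.

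Our contribution is a negative answer to both questions, for the closed forms defined in Section II. Suppose that congestion is present and that the optimal lockdown is not identically zero. We first show that, while the lockdown is partial, it has no closed form in time and satisfies no closed-form relation with the state (Theorem 1). We then exclude exact closed-form lower-bound certificates (Theorem 2), time-dependent optimal feedback laws and value functions (Theorem 3). Under these assumptions there are no exceptional parameters or initial conditions.

The closest result we know in epidemiology is the nonintegrability of the uncontrolled SEIR model, proved by Yagasaki [8] under an arithmetic condition on the rates. In optimal control, nonintegrability is known for the minimum-time Kepler problem [9]. Such theorems exclude a complete set of first integrals and symmetries of a given type. They leave open that one particular trajectory, such as the optimal one, is explicit.

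Our notion of closed form builds on the reducibility theory of Painlevé, Nishioka and Umemura [10], [11] and on Khovanskii's Pfaffian functions [12]; see also [13]. The idea of deriving irreducibility from a large pseudogroup of area-preserving maps is due to Casale [14]. The use of higher-order variations along a special solution follows [15], [16]. The criterion of [16] concerns the general solution, and requires an algebraic solution whose first variational equation has a Galois group that is not virtually solvable. We need a statement about every trajectory in every parametrization, and give a direct proof.

Our results concern exact solvability. They give no uniform positive gap in cost, and are compatible with the good numerical performance reported in [1].

## II. MODEL AND PROBLEM FORMULATION

As in [1], the dynamics are

$$
\dot s=-\beta(1-\theta L)^2si,\qquad \dot i=\beta(1-\theta L)^2si-\gamma i,\qquad \dot r=\gamma i. \tag{1}
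$$

The lockdown $L(t)\in[0,\overline L]$ is measurable, and $R_L=\beta(1-\theta L)^2s/\gamma$ is the controlled reproduction number.

### Optimal control

The planner minimizes

$$
\int_0^T c\,dt,\qquad c=L+\kappa(\gamma_0+\gamma_1 i)\,i. \tag{2}
$$

Throughout, $\beta,\gamma,\kappa,\gamma_1,s_0,i_0>0$, $\gamma_0\ge0$, $\theta,\overline L\in(0,1]$ and $T\in(0,\infty]$. Optimal controls exist by the usual weak compactness argument [17], since the dynamics are affine and the cost is convex in $(1-\theta L)^2$. The *value function* is the optimal cost-to-go. We call a lockdown *partial* when $0<L<\overline L$.

### Closed-form functions

**Definition 1.** The class $\mathcal C$ of *closed-form* functions is the smallest class of holomorphic germs, in any number of variables and at any base point, that contains the polynomials and obeys the following rules.

- **(C1)** It is closed under composition and partial differentiation.
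- **(C2)** If a scalar germ $f$ satisfies $\partial f/\partial\xi_j=\Phi_j(\xi,f(\xi))$ for every $j$, with $\Phi_j\in\mathcal C$, then $f\in\mathcal C$.
- **(C3)** If a square matrix $A(\tau)$ in one variable has entries in $\mathcal C$, then so does every fundamental matrix of $dY/d\tau=AY$.

The class contains reciprocals, roots, exponentials, logarithms, primitives, and inverse and implicit functions. It contains all Pfaffian functions and, at generic points, the Lambert, elliptic, Bessel and hypergeometric functions. Applying (C2) twice shows that it also contains the solutions of every planar autonomous system with closed-form right-hand side. In particular, it covers the uncontrolled epidemic and each phase of the two policies of [1].

By induction on the rules, a germ stays in $\mathcal C$ when its base point moves slightly. We will exclude closed forms on arbitrarily short intervals, so piecewise formulas are excluded too.

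## III. PARTIAL LOCKDOWN ARCS

We measure time in units of $1/\gamma$ and set

$$
x=\frac{\beta s}{\gamma},\quad y=\frac{\beta i}{\gamma},\quad w=1-\theta L,\quad a=\frac{\theta\kappa\gamma_0\gamma}{\beta},\quad b=\frac{\theta\kappa\gamma_1\gamma^2}{\beta^2}>0.
$$

The normalized running cost is $\theta c=1-w+ay+by^2$.

**Proposition 1.** Every optimal control $L^*$ is continuous, after modification on a null set. If $L^*\not\equiv0$, it has an interval of partial lockdown. On every such interval there is a constant $E$ such that

$$
\dot x=-w^2xy,\qquad \dot y=(w^2x-1)y,\qquad \dot w=w\big[1+w^2x-2wx(E-by^2)\big]. \tag{3}
$$

Moreover, if $T=\infty$ and the uncontrolled epidemic satisfies

$$
2\theta\kappa\gamma_1\, i(t)\,\big(s(t)-s(\infty)\big)>1\quad\text{for some }t, \tag{4}
$$

then $L\equiv0$ is not optimal.

*Proof.* See the Appendix. ∎

For the epidemic and cost parameters of [1, Fig. 1], the left side of (4) exceeds 14 at the peak.

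We study (3) over the complex numbers, for any $E$ and any $b\ne0$. Let $v$ be its vector field. An *arc* is a germ of an integral curve of $v$ on which $xyw\neq0$. We write

$$
z=x+y,\qquad g=1+w^2x-2Ewx,\qquad h=\frac{xyw}{g}.
$$

Direct differentiation gives

$$
\dot z=-y,\qquad \dot w=w(g+2bwxy^2),\qquad \frac{d}{dt}\frac1h=\frac wx+2by(w^2x-1). \tag{5}
$$

## IV. RESULTS

We first show that no arc has a closed form, and then return to the planning problem.

### A. Results on arcs

**Lemma 1.** Let $\Phi\in\mathcal C$ be nonzero.

(a) If $f$ is holomorphic and $\Phi(\xi,f(\xi))\equiv0$, then $f$ is closed form near a generic point.

(b) If $\Phi$ vanishes on a nonconstant integral curve of a closed-form vector field in three variables, then a piece of this curve has a nonconstant closed-form parametrization.

*Proof.* (a) Since $\Phi\not\equiv0$, its derivatives in the last variable cannot all vanish on the graph of $f$. Hence one of them, possibly $\Phi$ itself, vanishes there while the next does not. Differentiate this relation and apply (C2).

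(b) In the same way, we may replace $\Phi$ by a partial derivative and assume $d\Phi\ne0$ at a point of the curve. Solve $\Phi=0$ for one coordinate. The other two are not both constant on the curve. Thus one is locally a function of the other, and this function solves a scalar first-order equation with closed-form right-hand side. ∎

The next three propositions are proved in the Appendix.

**Proposition 2.** No nonzero polynomial in $(x,y,w)$ vanishes on an arc.

For the other two, define a *reduction* of $v$ to be a triple $(X,\Pi,\mathcal G)$ such that:

- $X$ is a smooth irreducible complex algebraic variety, and $\Pi:X\to\mathbb C^3$ is a regular map with Zariski dense image;
- $\mathcal G\subset TX$ is an involutive algebraic subbundle;
- at every point of $X$, the space $d\Pi(\mathcal G)$ has dimension two and contains $v$.

The leaves of $\mathcal G$ project to invariant surfaces of (3). A reduction is thus a finite-dimensional family of invariant surfaces, defined by algebraic differential equations.

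**Proposition 3.** If an arc has a nonconstant closed-form parametrization, then $v$ has a reduction.

**Proposition 4.** The field $v$ has no reduction.

The idea behind Proposition 4 is to continue solutions with few infected along two complex loops in $w$. One loop surrounds a zero of $g$. The other surrounds $w=0$, and its return map is nontrivial because of congestion. Together the two maps deform invariant surfaces in infinitely many independent ways.

### B. Results on the optimal policy

**Theorem 1.** Let $L^*\not\equiv0$ be optimal. Then $L^*$ has an interval of partial lockdown, and on every such interval, however short:

1. none of $L^*,s,i,r,R_L$ is a closed-form function of time;
2. no relation $\Phi(s,i,L^*)=0$ holds with a nonzero $\Phi\in\mathcal C$;
3. the curve $(s,i)$ has no nonconstant closed-form parametrization.

*Proof.* By Proposition 1, such an interval exists and $(x,y,w)$ traces an arc on it. By Propositions 3 and 4, no piece of this arc has a nonconstant closed-form parametrization. Item 2 follows from Lemma 1(b), and item 3 from $w^2=x^{-1}dx/dz$.

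For item 1, if $y(t)$ were closed form, so would be $z=-\int y\,dt$ and $x=z-y$, contradicting item 3. The cases of $r$, $s$ and $R_L$ reduce to this one through

$$
y=-\dot z,\qquad \dot y=-\dot x-y,\qquad \dot y=(R_L-1)y.
$$

Finally, if $w(t)$ is closed form, then so is

$$
m:=\frac{\dot w-w}{w^2}=x(w-2E+2by^2),
$$

and $m\not\equiv0$ by Proposition 2. Differentiating,

$$
\dot m+w^2ym-x\dot w-4bxy^2(w^2x-1)=0.
$$

Substitute $x=m/(w-2E+2by^2)$ and clear denominators. This gives a quintic equation for $y$ with closed-form coefficients and leading coefficient $4b^2w^2m$. By Lemma 1(a), $y$ is closed form on a subinterval, which we have excluded. ∎

In particular, if $L\equiv0$ is not optimal, every policy assembled from finitely many closed-form phases $L=\Phi(s,i)$ or $L=\Phi(t)$ is strictly suboptimal.

We turn to lower bounds. The key step of [1, Proposition 3] bounds the running cost below by a total derivative. It amounts to finding a real function $W(s,i)$ such that

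$$
c+\dot W\ge0\quad\text{for every }L\in[0,\overline L], \tag{6}
$$

where $\dot W$ is computed from (1). The resulting bound loses the integral of $c+\dot W$ along the optimal trajectory.

**Theorem 2.** Let $W$ be closed form and satisfy (6) near a state that an optimal trajectory visits under partial lockdown. Then $c+\dot W$ does not vanish identically along the trajectory near that state. Hence the resulting lower bound is strict.

*Proof.* Otherwise $L^*$ is an interior minimizer of $c+\dot W$ during some interval, so

$$
2\theta\beta si\,(1-\theta L^*)(W_i-W_s)-1=0.
$$

This is a nonzero closed-form relation, contradicting Theorem 1. ∎

For finite $T$, feedback laws may depend on time. We call a feedback *optimal on an open set* of points $(t,s,i)$ if, from each of these points, its trajectory initially coincides with an optimal one.

**Theorem 3.** If $T<\infty$, no closed-form feedback $L=\Phi(t,s,i)$ with values in $(0,\overline L)$ is optimal on a nonempty open set. For every $T\le\infty$, the value function is not closed form near any point that an optimal trajectory visits under partial lockdown.

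*Proof.* Let $T<\infty$. The normalized value function $V(t,x,y)$ is locally Lipschitz. Consider a point where it is differentiable. The cost of a fixed optimal control, as a function of the initial state, touches $V(t,\cdot)$ from above. Hence $(V_x,V_y)$ is the costate in the proof of Proposition 1, and differentiating $V$ along the trajectory gives $V_t=-\mathcal H$. Under partial lockdown, therefore,

$$
V_t=E-1,\qquad w=\frac1{2xy(V_y-V_x)}. \tag{7}
$$

Suppose that a feedback as in the statement exists. Solving the last equation of (3) for $E$ gives a closed-form function $\mathcal E(t,x,y)$ that is constant along closed-loop trajectories.

If $\mathcal E$ is not constant, Lemma 1(b) applies in the variables $(t,x,y)$ and contradicts item 3 of Theorem 1. If $\mathcal E$ is constant, (7) gives $V=(E-1)t+V_0(x,y)$ locally. By (7) again, the feedback is then independent of $t$, contradicting item 2.

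Now suppose that $V$ is closed form near a point of partial lockdown. For $T<\infty$, (7) defines a feedback of the kind just excluded. For $T=\infty$, dynamic programming shows that the value function satisfies (6), with equality along the optimal trajectory. This contradicts Theorem 2. ∎

**Remark 1.** The restriction to first order in (C2) is sharp, since eliminating $t$ from (3) gives a single second-order equation for $x(z)$. The assumption $b\neq0$ also matters. When $b=E=0$, the pair $(w^2x,w^2y)$ obeys a planar polynomial system, so every arc is closed form.

## V. CONCLUSION

In the undiscounted SIR lockdown problem with hospital congestion, a nonzero optimal policy passes through a partial phase that has no closed form in the sense of Definition 1. The explicit policies and bounds of [1] can be refined, but closed-form policies and certificates cannot make them exact. Our proof does not cover discounting or the uncongested case $\gamma_1=0$. It would also be useful to know how fast the gap can decrease with the length of the formulas allowed.

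## REFERENCES

[1] L. Cianfanelli, F. Parise, D. Acemoglu, G. Como, and A. Ozdaglar, "Lockdown interventions in SIR models: Is the reproduction number the right control variable?" *IEEE Conference on Decision and Control*, 2021, arXiv:2112.06546.

[2] F. Alvarez, D. Argente, and F. Lippi, "A simple planning problem for COVID-19 lock-down, testing, and tracing," *American Economic Review: Insights*, vol. 3, 2021.

[3] L. Miclo, D. Spiro, and J. Weibull, "Optimal epidemic suppression under an ICU constraint: An analytical solution," *J. Math. Econom.*, vol. 101, 2022.

[4] D. Morris, F. Rossine, J. Plotkin, and S. Levin, "Optimal, near-optimal, and robust epidemic control," arXiv:2004.02209.

[5] T. Britton and L. Leskelä, "Optimal intervention strategies for minimizing total incidence during an epidemic," arXiv:2202.07780.

[6] T. Kruse and P. Strack, "Optimal control of an epidemic through social distancing," working paper, 2020.

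[7] A. Calvia, F. Gozzi, F. Lippi, and G. Zanco, "A simple planning problem for COVID-19 lockdown: A dynamic programming approach," arXiv:2206.00613.

[8] K. Yagasaki, "Nonintegrability of the SEIR epidemic model," arXiv:2203.10513.

[9] M. Orieux, J.-B. Caillau, T. Combot, and J. Féjoz, "Non-integrability of the minimum-time Kepler problem," *J. Geom. Phys.*, vol. 132, 2018.

[10] K. Nishioka, "A note on the transcendency of Painlevé's first transcendent," *Nagoya Math. J.*, vol. 109, 1988.

[11] H. Umemura, "Second proof of the irreducibility of the first differential equation of Painlevé," *Nagoya Math. J.*, vol. 117, 1990.

[12] A. Khovanskii, *Fewnomials*. AMS, 1991.

[13] J. Freitag, "Not Pfaffian," arXiv:2109.09230.

[14] G. Casale, "Une preuve galoisienne de l'irréductibilité au sens de Nishioka–Umemura de la première équation de Painlevé," *Astérisque*, vol. 323, 2009.

[15] J. J. Morales-Ruiz, J.-P. Ramis, and C. Simó, "Integrability of Hamiltonian systems and differential Galois groups of higher variational equations," *Ann. Sci. École Norm. Sup.*, vol. 40, 2007.

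[16] G. Casale and J.-A. Weil, "Galoisian methods for testing irreducibility of order two nonlinear differential equations," arXiv:1504.08134.

[17] L. Cesari, *Optimization: Theory and Applications*. Springer, 1983.

[18] Y. Ilyashenko and S. Yakovenko, *Lectures on Analytic Differential Equations*. AMS, 2008.

## APPENDIX

### Proof of Proposition 1

For finite $T$ the endpoint is free, so the maximum principle [17] holds in normal form. We first reduce $T=\infty$ to this situation.

Every control satisfies $\int y\,dt\le z(0)$. Thus $L\equiv0$ has finite cost, and an optimal control has $\int(1-w^2)\,dt<\infty$. If $x\ge1$ at all times, then $\dot y/y\ge w^2-1$ keeps $y$ bounded away from zero, which is impossible. Hence $x(t_1)<1$ for all large $t_1$.

Fix the control after such a $t_1$ and vary the state at $t_1$. For some $\epsilon>0$ we have $y=O(e^{-2\epsilon t})$, locally uniformly in that state. The variations $(\xi,\eta)$ of $(\ln x,\ln y)$ satisfy $\dot\xi=-w^2y\eta$ and $\dot\eta=w^2x\xi$. So $|\xi|+\epsilon|\eta|$ grows at rate at most $\epsilon+y/\epsilon$, and $y\eta=O(e^{-\epsilon t})$. The remaining cost is therefore a $C^1$ function of the state at $t_1$. Taking it as terminal cost gives the normal maximum principle on $[0,t_1]$.

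With costates $p_x,p_y$ and $\psi=xy(p_y-p_x)$, the Hamiltonian is

$$
\mathcal H=1-w+ay+by^2+w^2\psi-yp_y.
$$

Its unique minimizer is $w=1$ if $\psi\le1/2$, and $w=\max\{1-\theta\overline L,\,1/(2\psi)\}$ otherwise. Hence $L^*$ is continuous. It is not identically $\overline L$, because $\psi(T)=0$ when $T<\infty$ and the cost is finite when $T=\infty$. So a nonzero $L^*$ is partial on some interval.

The Hamiltonian is constant along the trajectory; call it $1-E$. The adjoint equations give

$$
\dot\psi=-\psi+xy(p_y-a-2by).
$$

Under partial lockdown, $\psi=1/(2w)$ and $y(p_y-a)=E-w/2+by^2$. Substituting yields (3).

Finally, suppose that $T=\infty$ and $L\equiv0$ is optimal. The costate is then the gradient of the uncontrolled cost

$$
a(x+y-x_\infty)+b\int_{x_\infty}^x\Big(x+y-\xi+\ln\frac\xi x\Big)\frac{d\xi}{\xi},
$$

where $x_\infty<1$ solves $\ln(x/x_\infty)=x+y-x_\infty$. Differentiation gives

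$$
\psi=y\Big[b(x-x_\infty)+\frac{ax_\infty}{1-x_\infty}\Big]\ge\theta\kappa\gamma_1\,i\,(s-s(\infty)).
$$

Thus (4) contradicts $\psi\le1/2$. ∎

### Proof of Proposition 2

The Zariski closure of an arc is irreducible, invariant under $v$, and not contained in a coordinate plane. We must show that it is neither a surface nor a curve. With $'=d/dz$, system (3) becomes

$$
x'=w^2x,\qquad y'=1-w^2x,\qquad y\frac{w'}{w}=2wx(E-by^2)-w^2x-1. \tag{8}
$$

**Step 1: local branches.** A *branch* is a solution of (8) in which $x,y,w$ are nonzero meromorphic germs in a local parameter and $z$ is nonconstant. Put $\tau=z-\bar z$ if $z$ has a finite limit $\bar z$, and $\tau=z$ otherwise. Every nonzero meromorphic germ $f$ satisfies $f\asymp\tau^\lambda$ and $\tau f'/f\to\lambda$ for some rational $\lambda$.

We claim that either $x,y,w$ all have finite nonzero limits, or the orders of $(x,y,w,\tau)$ in the local parameter are a positive integer multiple of a row below. We call this integer the *weight* of the branch.

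| Type | Orders of $(x,y,w,\tau)$ | Further property |
|---|---|---|
| 1 | $(2,2,-1,2)$ | $z\to0$, $x/z\to-1/3$, $zw^2\to1$ |
| 2 | $(-1,-1,-2,4)$ | $\tau w^2\to-1/4$ |
| 3 | $(3,-2,1,-2)$ | $zw^2\to-3/2$, $bwxz^2\to-1/4$ |
| 4, if $E\ne0$ | $(-2,0,1,-2)$ | |
| 4, if $E=0$ | $(-4,1,2,-4)$ | |
| 5 | $(0,-1,2,-1)$ | |
| 6 | $(0,3,0,2)$ | $E^2x\to1$ |

Suppose first that $x\asymp\tau^\mu$ with $\mu\neq0$. Then $\tau w^2\to\mu$ and $\tau w'/w\to-1/2$, so (8) gives

$$
2\tau wx(E-by^2)=\tau+(\mu+o(1))x-(\tfrac12+o(1))y. \tag{9}
$$

- *Case $\tau\to0$, $\mu>0$.* The left side is $o(x)$. Hence $y\to0$, $\bar z=0$ and $(2\mu+1)x\sim-\tau$. This is type 1.
- *Case $\tau\to0$, $\mu<0$.* Here $y\sim-x$ and $-2b\tau wx^2\to\mu+1/2$. Finiteness of the limit forces $\mu\ge-1/4$. The limit is then nonzero, so $\mu=-1/4$. This is type 2.
- *Case $\tau\to\infty$, $\mu<0$.* Here $y\sim\tau$ and $-2bwx\tau^2\to1/2$, so $\mu=-3/2$. This is type 3.
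- *Case $\tau\to\infty$, $\mu>0$.* If $\mu<1$, the left side has size $\tau^{5/2+\mu}$ and the right side is $O(\tau)$, which is impossible. So $\mu\ge1$, and (9) gives $by^2\to E$. Then $x\sim\tau$ and $wx(E-by^2)\to1$. This is type 4.

Suppose now that $x\to\bar x\ne0,\infty$, so that $\tau w^2\to0$. Let $w\asymp\tau^\lambda$.

- *Case $z\to\infty$.* Equation (8) gives $-2b\bar xwz^2\to\lambda+1$. Thus $\lambda\le-2$, the limit is nonzero, and $\lambda=-2$. This is type 5.
- *Case of a finite nonzero limit of $y$.* Multiplying the last equation of (8) by $\tau$ gives $\lambda=0$.
- *Case $y\asymp\tau^\mu\to0$.* Here $yw'/w=(\lambda/\mu+o(1))(1-w^2x)$. By (8), $\lambda>0$ would give $\lambda/\mu=-1$, and $\lambda<0$ would give $\lambda/\mu=1$. Since $\mu>0$, we get $w\to\bar w\neq0,\infty$ and $g\to0$.

In this last case, suppose that $\bar w^2\bar x\ne1$. Then $y\asymp\tau$, and (5) gives $(1/h)'\asymp1/\tau$. This is impossible, because the differential of a meromorphic germ has no residue. So $\bar w^2\bar x=1$. Together with $g\to0$, this gives $\bar w=E$ and $E^2\bar x=1$.

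It follows that $y=o(\tau)$ and $x-\bar x\sim\tau$. Since $g=1-E^2x+x(w-E)^2$, equation (8) reads

$$
-y\frac{w'}{w}=-E^2\tau(1+o(1))+x(w-E)^2.
$$

If $w-E=O(\tau)$, then $y=O(\tau^2)$ and the equation fails. Thus $w-E\sim C\tau^\delta$ with $0<\delta<1$, and $y\sim-2C\tau^{1+\delta}/(E(1+\delta))$. The equation now gives

$$
\frac{1-\delta}{1+\delta}\,C^2\tau^{2\delta}\sim E^4\tau.
$$

Hence $\delta=1/2$, which is type 6. This proves the claim.

**Step 2: surfaces.** Suppose that the closure is $\{P=0\}$ with $P$ irreducible, so that $P$ divides $vP$. If $P$ does not involve $w$, then $vP=w^2xy(P_y-P_x)-yP_y$. Divisibility forces $P_y=P_x=0$, which is absurd.

Otherwise, Puiseux's theorem gives, near a generic $\bar x$, a sheet of the surface

$$
y=\zeta^n,\qquad w=\zeta^jU(x,\zeta),\qquad j\in\mathbb Z,
$$

with $U$ holomorphic and nonvanishing near $(\bar x,0)$.

Suppose that $w^2x\to1$ as $\zeta\to0$, for all $x$. Then $j=0$, and invariance gives $\dot w=U_x\dot x+\zeta U_\zeta(w^2x-1)/n\to0$. Thus $g\to0$ and $E^2x\equiv1$, which is absurd. So, for generic $\bar x$, the orbit equation

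$$
\frac{dx}{d\zeta}=n\zeta^{n-1}\frac{w^2x}{1-w^2x}
$$

is holomorphic at $(\bar x,0)$. Its solution is a branch with $x\to\bar x$ and $y\to0$. Step 1 forces $E^2\bar x=1$, contradicting genericity.

**Step 3: curves.** Suppose that the closure is a curve, and let $S$ be its compact Riemann surface. Every point of $S$ defines a branch. Let $n_j$ be the total weight of the points of type $j$.

We first show that $n_1,n_3\le1$. Put $B=z^{1/2}w$. For type 1, with $A=x/z$, system (8) becomes

$$
\frac{zA'}{A}=B^2-1,\qquad \frac{zB'}{B}=\frac12-\frac{AB^2+1}{1-A}+O(z^{1/2}).
$$

For type 3, with $A=z^{3/2}x$, it becomes

$$
\frac{zA'}{A}=B^2+\frac32,\qquad \frac{zB'}{B}=-\frac12-2bAB+O(z^{-1/2}).
$$

The remainders are holomorphic in $(A,B,z^{\pm1/2})$. In each case, the table allows two limits of $(A,B)$. The linearizations at these limits have characteristic polynomials $\lambda^2-\lambda/2-3/4$ and $\lambda^2-\lambda/2+3/2$, respectively. Neither has a rational root.

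If two distinct Puiseux solutions had the same limit, the leading exponent of their difference would be a rational eigenvalue. So there are at most two Puiseux solutions of each type. The points of type $j\in\{1,3\}$ supply $2n_j$ distinct Puiseux solutions, since $z,x,w$ generate the function field of $S$. Hence $n_1,n_3\le1$. Also $n_1+n_3\ge1$, because the nonconstant function $x$ has a zero.

*Case $E\neq0$.* Equating the numbers of zeros and poles of $y^2w/x^4$ gives

$$
5n_1+15n_3=9n_4+6n_6.
$$

Thus $3$ divides $n_1$, so $n_1=0$ and $n_3=n_4=n_6=1$. The same count for $x$ and for $y$ gives $n_2=1$ and $n_5=0$.

The function $z$ therefore has exactly two poles, both double. Let $\bar z$ be its value at the point of type 2. By the table, $(z-\bar z)w^2$ has no poles on $S$, so it is constant. But it takes both values $-1/4$ and $-3/2$, a contradiction.

*Case $E=0$.* Type 6 is absent, and the first count becomes $5n_1+15n_3=20n_4$. Thus $n_1=n_3=n_4=1$, and again $n_2=1$ and $n_5=0$.

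At every other point of $S$, system (8) is regular. There $x$ and $w$ are holomorphic in $z$, so $z$ is a local coordinate. The differential $dx/x=w^2dz$ therefore has four simple poles and no zeros. Its degree is $-4$, whereas a nonzero meromorphic differential has degree $2\,\mathrm{genus}(S)-2\ge-2$. ∎

### Proof of Proposition 3

**Step 1: flags.** We use a variant of Khovanskii's nested integral manifolds [12]. A *flag* is a chain of germs of complex submanifolds

$$
\mathbb C^N=M_0\supset M_1\supset\dots\supset M_l,
$$

together with finite families $\Omega_1,\dots,\Omega_l$ of rational one-forms. The forms are regular and jointly independent at the base point, and satisfy:

- **(F1)** Along $M_j$, the common kernel of $\Omega_1,\dots,\Omega_j$ is $TM_j$.
- **(F2)** Either $\Omega_j$ is a single form or, on $M_{j-1}$, the differential of each of its forms is a constant linear combination of exterior products of its forms.

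Call a holomorphic map germ *flagged* if its graph is the last member of a flag. We show that every finite family of closed-form germs at one point occurs among the components of a flagged map.

Two flags yield a flag on the product space, by running one after the other. A flag can also be extended by a hypersurface of its last member whose tangent spaces are cut out by a rational form. We check the rules of Definition 1, starting from the trivial flag. Components of a flagged map are regarded as ambient coordinates.

*Polynomials and derivatives.* To a flagged map $F(\xi)$ we may append any rational function $Q(\xi,F)$ regular at the base point. It suffices to add a coordinate $\zeta$ and cut by $d(\zeta-Q)$. This covers polynomials. It also covers derivatives, which are such rational functions by (F1) and Cramer's rule.

*Composition.* If $F(\xi)$ and $\tilde F(\zeta)$ are flagged, cut the product of their graphs successively by the forms $d(\zeta_j-F_j)$. This produces compositions. Taking $F_j=\xi_j$ also merges two families.

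*Rule (C2).* Take a flagged map of $(\xi,\zeta)$ containing the $\Phi_j$, and cut its graph by $d\zeta-\sum_j\Phi_j\,d\xi_j$.

*Rule (C3).* Take a flagged map containing $A$, multiply its graph by the space of invertible matrices $Y$, and cut by the entries of $\Omega=Y^{-1}(dY-AY\,d\tau)$. Writing $Y=Y_0(\tau)C$, with $Y_0$ fundamental, gives $\Omega=C^{-1}dC$. Hence $d\Omega=-\Omega\wedge\Omega$, as (F2) requires.

**Step 2: passing to the Zariski closure.** By hypothesis and Step 1, there is a flag ending in a curve $M_l$ that a coordinate projection $\Pi$ maps onto a piece of an arc. Let $X$ be the Zariski closure of $M_l$. It is irreducible, and $\Pi(X)$ is dense by Proposition 2. We replace $X$ by a smooth Zariski open subset on which the forms are independent and all the ranks below are constant.

Let $K_j$ be the common kernel of $\Omega_1,\dots,\Omega_j$. At the points of $M_l$:

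- the differentials of the forms in $\Omega_1,\dots,\Omega_j$ vanish on $K_j$;
- the identities in (F2) hold on $K_{j-1}$;
- the line $K_l$ annihilates the differentials of the equations of $X$, and $d\Pi(K_l)\subset\mathbb Cv$.

These are rational identities, because a form vanishes on $K_j$ exactly when its exterior product with all the forms of $\Omega_1,\dots,\Omega_j$ is zero. They therefore hold throughout $X$.

It follows that every $\mathcal G_j=TX\cap K_j$ is involutive. Moreover $d\Pi(\mathcal G_0)=\mathbb C^3$ and $d\Pi(\mathcal G_l)=\mathbb Cv$.

**Step 3: an intermediate rank.** Let $j$ be the first index with $d\Pi(\mathcal G_j)=\mathbb Cv$. Choose a maximal subfamily $\omega_1,\dots,\omega_m$ of $\Omega_j$ that is independent on $\mathcal G_{j-1}$, shrinking $X$ if needed. Set

$$
\mathcal G^{(n)}=\mathcal G_{j-1}\cap\bigcap_{n'\ne n}\ker\omega_{n'}.
$$

Each $\mathcal G^{(n)}$ contains $\mathcal G_j$ with codimension one, and together they span $\mathcal G_{j-1}$. Hence one of them has a two-dimensional image under $d\Pi$.

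This bundle is involutive. If $\Omega_j$ is a single form, it equals $\mathcal G_{j-1}$. Otherwise, all exterior products of two forms of $\Omega_j$ vanish on it, and so do the differentials of these forms, by (F2). We have found a reduction. ∎

### Proof of Proposition 4

We use the birational coordinates $(x,h,w)$, with $w$ as independent variable. By (3) and (5),

$$
\frac{dx}{dw}=-\frac h\nu,\qquad
\frac{dh}{dw}=-\frac1\nu\Big[\frac{h^2}{xg}+2bh^3\Big(1-\frac1{xw^2}\Big)\Big],\qquad
\nu=1+\frac{2bh^2g}{xw}. \tag{10}
$$

The flow of (10) preserves the area form $\omega=\nu h^{-2}dx\wedge dh$, because

$$
\partial_w\Big(\frac{\nu}{h^2}\Big)+\partial_x\Big(\frac{\nu}{h^2}\frac{dx}{dw}\Big)+\partial_h\Big(\frac{\nu}{h^2}\frac{dh}{dw}\Big)=0.
$$

Suppose that $(X,\Pi,\mathcal G)$ is a reduction. Let $k=\dim X$, and let $J=\mathbb C^{2k+2}$ be the space of $k$-jets of parametrized curves $\epsilon\mapsto(x(\epsilon),h(\epsilon))$. We construct a proper invariant subvariety of $J$, and then show that it must be all of $J$.

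**Step 1: an invariant variety of jets.** Shrink $X$ so that $\Pi$ is a submersion into the region where the coordinates and (10) are regular. Shrinking again, choose an algebraic section $D$ of $\mathcal G$ that lifts the vector field of (10). The bundle $\mathcal G'=\mathcal G\cap\ker dw$ is involutive and is preserved by the flow of $D$. Since $d\Pi$ has rank one on $\mathcal G'$, each local leaf projects onto a smooth curve in a plane $w=\text{const}$.

The $k$-jets of all maps into these curves form the image of an algebraic map

$$
X\times\mathbb C^k\to\mathbb C\times J,
$$

whose first component is $w$. To see this, choose an algebraic section $\eta$ of $\mathcal G'$ with $d\Pi(\eta)\ne0$, after shrinking $X$ once more. The curve through $\Pi(\xi)$ is parametrized by $\Pi(\exp(\tau\eta)\xi)$, whose Taylor coefficients are regular in $\xi$. Now substitute $\tau=\tau_1\epsilon+\dots+\tau_k\epsilon^k$.

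Let $Z$ be the Zariski closure of the image, so that $\dim Z\le2k$. The local flow of (10), prolonged to jets, preserves the image. Tangency is an algebraic condition, so this flow preserves $Z$ wherever (10) is regular, including near $h=0$.

Fix a value $\bar w\neq0$ taken by $w$ on $X$, and let $Z_0=Z\cap\{w=\bar w\}\subset J$. Then:

- $Z_0\neq J$;
- $Z_0$ is invariant under rescaling of $\epsilon$;
- $Z_0$ contains jets with nonzero velocity over a nonempty open set of points $(x,h)$.

**Step 2: two return maps.** Choose $\bar x$ with $\bar x(E^2\bar x-1)\,g(\bar x,\bar w)\ne0$. For $x$ near $\bar x$, the roots of $g$ are $w=E\pm\sigma$, where

$$
\sigma(x)=\sqrt{E^2-1/x},\qquad \sigma_x=\frac1{2\sigma x^2}.
$$

These roots are distinct and nonzero. Take two loops based at $\bar w$ that avoid $0$ and $E\pm\sigma$. The first goes to a small circle around $E+\sigma$, turns once, and returns along the same path. The second does the same around $0$. Continuing (10) along them defines maps $\Lambda_1,\Lambda_2$ near $(\bar x,0)$. These maps preserve $\omega$, and their prolongations preserve $Z_0$.

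Expand the solution that starts from $(x,h)$ at $\bar w$ as

$$
x(w)=x+\sum_{n\ge1}x_n(w)h^n,\qquad h(w)=h+\sum_{n\ge2}h_n(w)h^n.
$$

From (10), $x_1=\bar w-w$, $dh_2/dw=-1/(xg)$ and $dx_2/dw=-h_2$. The residue of $1/(xg)$ at $E+\sigma$ is $\sigma_x$. With $\varpi=2\pi\sqrt{-1}$, we get

$$
\Lambda_1(x,h)=\big(x+O(h^2),\ h-\varpi\sigma_xh^2+O(h^3)\big). \tag{11}
$$

At $w=0$, the coefficients $x_1,x_2,h_2$ are holomorphic. Modulo functions holomorphic there,

$$
\frac{dh_3}{dw}\equiv\frac{2b}{xw^2},\qquad h_3\equiv-\frac{2b}{xw},\qquad \frac{dx_3}{dw}=-h_3+\frac{2bg}{xw}\equiv\frac{4b}{xw}.
$$

Therefore

$$
\Lambda_2(x,h)=\Big(x+\frac{4\varpi b}{x}h^3+O(h^4),\ h+O(h^4)\Big). \tag{12}
$$

**Step 3: formal logarithms.** Let $\mathcal A=\mathbb C\{x-\bar x\}[[h]]$. For $F\in\mathcal A$, define

$$
Y_F=\frac{h^2}{\nu}(F_x\partial_h-F_h\partial_x),\qquad \{F,G\}=Y_FG.
$$

Both return maps are tangent to the identity. For such a map, the series

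$$
\log\Lambda^*=\sum_{n\ge1}\frac{(-1)^{n-1}}{n}(\Lambda^*-1)^n
$$

is a formal vector field with time-one map $\Lambda$ [18, §3].

For $\Lambda_1$ and $\Lambda_2$, the components of this field lie in $h^2\mathcal A$. Its flow has coefficients polynomial in time and preserves $\omega$ at integer times, hence at all times. So $\log\Lambda_j^*=Y_{H_j}$ for some $H_j\in\mathcal A$. By (11) and (12), up to additive constants,

$$
H_1=-\varpi\sigma+O(h),\qquad H_2=-\frac{2\varpi b}{x}h^2+O(h^3). \tag{13}
$$

Let $I$ be the ideal of $Z_0$. Let $\hat I$ be the ideal it generates in the ring of formal series on $J$, at the constant jet over $(\bar x,0)$. The prolonged maps $\Lambda_j$ are tangent to the identity at this jet. They preserve $\hat I$, since $I$ also generates the analytic ideal of $Z_0$.

Ideals of this ring are closed, so the logarithms preserve $\hat I$ too. These logarithms are the prolongations $Y_{H_j}^{(k)}$, because pullback commutes with differentiation in $\epsilon$. Thus $H_1$ and $H_2$ belong to the Lie algebra

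$$
\mathfrak g=\{F\in\mathcal A:\ Y_F^{(k)}\hat I\subset\hat I\}.
$$

**Step 4: the algebra $\mathfrak g$ is large.** Take $\sigma$ and $\phi=\sigma_xh$ as coordinates, so that $\omega=\nu\phi^{-2}d\sigma\wedge d\phi$. Let dots denote higher powers of $\phi$, and primes derivatives in $\sigma$. Then

$$
\{A(\sigma)\phi^m+\cdots,\ B(\sigma)\phi^n+\cdots\}=(nA'B-mAB')\phi^{m+n+1}+\cdots. \tag{14}
$$

Since $b\ne0$, (13) shows that $\mathfrak g$ contains series

$$
\sigma+\cdots\qquad\text{and}\qquad f(\sigma)\phi^2+\cdots,\qquad f(\sigma)=\frac{\sigma^2}{(E^2-\sigma^2)^3}.
$$

For every $E$, the function $f'$ is nonconstant.

For $n\geq1$, let $\mathcal V_n$ be the vector space of germs $A(\sigma)$ such that $\mathfrak g$ contains a series $A\phi^n+\cdots$. Bracketing with $\sigma+\cdots$ gives $\mathcal V_n\subset\mathcal V_{n+1}$. Let $\mathcal V$ be the union of these spaces.

If $A,B\in\mathcal V$, apply (14) with large exponents $(m,n)$ and $(m,n+1)$. Subtracting the two coefficients gives $A'B\in\mathcal V$. Hence $f\cdot(f')^j\in\mathcal V$ for all $j\ge0$. For some large $n$, the algebra $\mathfrak g$ therefore contains series

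$$
F_{jl}=f\cdot(f')^j\phi^{n+l}+\cdots,\qquad j,l\ge0,\quad j+l\le k+1.
$$

At a generic point, $(f',\phi)$ are local coordinates and $f\phi^n\neq0$. So the $(k+1)$-jets of the displayed leading terms form a basis of the $(k+1)$-jets of functions at that point.

Consider the square matrix with entries $\partial_\sigma^{\alpha_1}(\phi\partial_\phi)^{\alpha_2}F_{jl}$, for $|\alpha|\le k+1$. The lowest term of its determinant is the corresponding determinant for the leading terms, which is nonzero. Returning to derivatives in $(x,h)$, we conclude that

$$
\Delta=\det\big(\partial^\alpha F_{jl}\big)\ne0\quad\text{in }\mathcal A. \tag{15}
$$

**Step 5: conclusion.** By the chain rule,

$$
Y_F^{(k)}=\sum_{|\alpha|\le k+1}(\partial^\alpha F)\,Y^\alpha.
$$

The vector fields $Y^\alpha$ on $J$ do not depend on $F$. They are rational in $(x,h)$, regular over $(\bar x,0)$, and polynomial in the other jet coordinates. By (15) and Cramer's rule, every $\Delta Y^\alpha$ preserves $\hat I$.

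Give the $n$-th derivatives in $\epsilon$ weight $n$. Since $Z_0$ is invariant under rescaling, $I$ has weighted homogeneous generators $P_1,\dots,P_q$. Comparing terms of equal weight gives

$$
Y^\alpha P_m=\sum_n Q^\alpha_{mn}P_n,
$$

where the $Q^\alpha_{mn}$ are polynomials in the derivative coordinates over the fraction field of $\mathbb C[[x-\bar x,h]]$. This is a finite linear system for their coefficients, defined over $\mathbb C(x,h)$. It is therefore solvable over $\mathbb C(x,h)$. Thus, over a nonempty Zariski open subset of the plane, the flows of all the $Y^\alpha$ preserve $Z_0$.

By Step 1, $Z_0$ contains the jet of an immersed curve over a point of this subset where $h\nu\ne0$. At this jet, the $Y^\alpha$ span the tangent space of $J$. Indeed, $dF$ can be prescribed arbitrarily along an immersed curve germ, so every vector field along the curve is the restriction of some $Y_F$.

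Hence $Z_0$ contains a neighborhood of this jet. Being Zariski closed, it equals $J$, contradicting Step 1. ∎
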